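# Monitoring Differential Privacy without Knowing the Vulnerable Event: Tight Bounds for Finite Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Askin, Kutta and Dette monitor an evolving algorithm for violations of differential privacy by aggregating small screenings. Their monitor watches output events chosen in advance, although a future bug may affect any event. We determine the cost of removing this restriction for a fixed pair of databases and algorithms with $k$ outputs. Suppose that $\varepsilon$ is bounded away from zero, the false alarm rate over $T$ screenings is $\alpha\le0.1$, and each screening makes $n\ge6\log(4T/\alpha)$ runs per database. Then the smallest additive violation detectable within $d$ screenings has order
$$\sqrt{\frac{\Lambda}{\mu}}+\sqrt{\frac{k}{\mu L^3}}+\frac{k}{\mu L},\qquad \mu=e^{-\varepsilon}nd,\quad \Lambda=\log\frac{T}{\alpha d},\quad L=\log\Big(e+\frac k\Lambda\Big),$$
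whenever this quantity is small. One monitor attains the bound for all $d$ at once, and no monitor improves it by more than a constant factor. We also determine when a violating event can be named. For large $k\ge\Lambda^2$, this requires a violation that is larger by a factor of order $\log k$. In that range, an optimal monitor must raise its alarm before it can reliably produce a counterexample.

## 1 Introduction

Implementations of differential privacy (DP) [2] are prone to errors, and auditing tools help to expose them. Many such tools look for a counterexample: two neighboring databases and an output event whose probabilities differ by too much [3, 4].

Askin, Kutta and Dette [1] extend this approach to algorithms that are modified over time. They fix the databases and the event, screen the algorithm regularly, and aggregate the evidence. Unlike a classical change detector, their monitor must stay silent after benign modifications. They show experimentally that a few hundred runs per screening can suffice.

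Their event, however, must be selected before the bug exists. As a remedy, they propose a panel of events with a Bonferroni correction. With $k$ outputs, a panel of all $2^k$ events needs a number of runs proportional to $k$. One might hope to do much better by using the deployment history, since about $\sqrt k$ runs reveal that a known algorithm has changed. This work determines how much improvement is possible.

### Main contributions

We consider a fixed pair of databases, $k$ outputs and $\varepsilon$ bounded away from zero. We provide

(i) a lower bound for every monitor that tolerates benign modifications, which shows that the delay guarantee of the full panel can be improved by a factor of at most $O(\log^3k)$;

(ii) a monitor that matches this bound up to constants, if the screening size is at least logarithmic in $T/\alpha$;

(iii) matching bounds for naming a violating event, which show that monitoring through counterexamples is suboptimal for large $k$.

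To our knowledge, the tight rate is new even for a single audit. There it lies below the optimal cost of estimating the violation [6] by a factor of up to $\log^2k$.

Section 2 gives background and Section 3 contains the monitor and the theorems. Section 4 treats applications, Section 5 related work, and Section 6 concludes. Proofs are in the Appendix.

## 2 Background

### 2.1 Differential privacy

Fix neighboring databases $x,x'$ and put $\gamma=e^\varepsilon$, where $\varepsilon>0$. A *version* of an algorithm $A$ is the pair $(P,Q)$ of laws of $A(x)$ and $A(x')$ on $\{1,\dots,k\}$, with $k\ge2$. An event $\mathcal E$ is *violating* if $P(\mathcal E)>\gamma Q(\mathcal E)$. The size of the violation is
$$\Delta(P,Q)=\max_{\mathcal E}\{P(\mathcal E)-\gamma Q(\mathcal E)\}=\sum_i\big(P(i)-\gamma Q(i)\big)_+ .$$
This is the quantity monitored in [1], maximized over events.

A version is *private* if $\Delta(P,Q)=\Delta(Q,P)=0$. Every private version comes from an $\varepsilon$-DP algorithm, namely the one that samples from $P$ on $x$ and from $Q$ elsewhere. As in [1], we look for violations in one direction. A second copy of the monitor covers the other.

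### 2.2 Sequential monitoring

An evolving algorithm is a deterministic sequence of versions $(P_t,Q_t)$, $t=1,\dots,T$. At time $t$, the analyst observes $n$ independent runs from each of $P_t$ and $Q_t$.

A *monitor* is a possibly randomized stopping time $\tau\in\{1,\dots,T,\infty\}$. It is *valid* if $\mathbb P(\tau\le T)\le\alpha$ for every sequence of private versions. The number of benign modifications is unrestricted. Throughout, $\alpha\le0.1$.

If a bug appears at time $\nu$, then $\{\tau\ge\nu+d\}$ is the event that it survives $d$ screenings.

### 2.3 Polynomials of Poisson means

Let $X\sim\mathrm{Poi}(u)$ and $Y\sim\mathrm{Poi}(v)$ be independent, and define $H_j(X,Y)$ by
$$(1+z)^X(1-z)^Y=\sum_{j\ge0}H_j(X,Y)\frac{z^j}{j!}.$$
For a polynomial $F(w)=\sum_jf_jw^j$, the statistic $\widehat F=\sum_jf_jH_j(X,Y)$ is unbiased for $F(u-v)$; see Appendix A. We write $\mathcal T_K$ for the Chebyshev polynomial of degree $K$.

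## 3 Privacy monitoring with an unknown event

**Overview** Section 3.1 describes a monitor that adds a polynomial correction to the usual event statistic. Section 3.2 states its guarantee, the matching lower bound, and the cost of finding a counterexample.

### 3.1 Outline of the auditing methodology

**Pooling screenings** At each time, we select two disjoint groups of runs on $x$, with independent $\mathrm{Poi}(n/(4\gamma))$ sizes. We do the same on $x'$ with $\mathrm{Poi}(n/4)$ sizes. An *overflow* occurs if this calls for more than $n$ runs on either database.

A *dyadic block* is a set $I=\{(j-1)b+1,\dots,jb\}\subseteq\{1,\dots,T\}$, where $b$ is a power of two. Counting output $i$ in each group over $I$ gives pilot counts $X_i',Y_i'$ and main counts $X_i,Y_i$. With an unlimited supply of runs, all these counts would be independent, with
$$X_i,X_i'\sim\mathrm{Poi}(u_i),\quad u_i=\frac n{4\gamma}\sum_{t\in I}P_t(i),\qquad Y_i,Y_i'\sim\mathrm{Poi}(v_i),\quad v_i=\frac n4\sum_{t\in I}Q_t(i).$$
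If all versions in $I$ are private, then $u_i\le v_i$ for every $i$. For the block $I$, put
$$U=\sum_iu_i=\frac{nb}{4\gamma},\qquad a=\log\frac{8T^2}{\alpha b^2}.$$
Let $K$ be the largest positive integer with $K^27^{4K}\le\sqrt{k/a}$, or $K=1$ if there is none. Set $\ell=20K$ and $B=7^{4K}$.

**Sorting the outputs** Let $D_i=\sqrt{X_i'}-\sqrt{Y_i'}$. Output $i$ is *flagged* if $D_i>2\sqrt\ell$, *undecided* if $|D_i|\le2\sqrt\ell$, and *cleared* otherwise.

**The one-sided correction** Define
$$M_i=8\sqrt\ell\,\big(\sqrt{X_i'}+2\sqrt\ell\big),\qquad F_i(w)=\frac{M_i}{2K^2}\,\mathcal T_K\Big(1+\frac w{M_i}\Big)^2 .$$
We have $|\mathcal T_K|\le1$ on $[-1,1]$ and $\mathcal T_K(1+y)\ge1+K^2y$ for $y\ge0$. Therefore
$$F_i(w)\ge w_+\ \text{ for all }w,\qquad F_i(w)\le \frac{M_i}{2K^2}\ \text{ for }-M_i\le w\le0. \tag{1}$$

An estimator of $\Delta$ would have to approximate $w_+$ on both sides of zero, where polynomials of degree $2K$ incur an error of order $M_i/K$. A monitor may overstate a true violation by any amount. This freedom reduces the error to $M_i/K^2$.

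**The decision rule** Let $[y]_r$ denote $y$ clipped to $[-r,r]$. The block statistic and its scale are
$$Z_I=\sum_{i\text{ flagged}}(X_i-Y_i)+\sum_{i\text{ undecided}}\big[\widehat F_i(X_i,Y_i)\big]_{BM_i},$$
$$\rho_I=\sqrt{aU}+a+\sqrt{kU/K^3}+k/K .$$

> **Algorithm 1.** At time $t$:
> 1. Select the four groups of runs. Raise an alarm in case of an overflow.
> 2. Compute $Z_I$ for every dyadic block $I$ that ends at $t$.
> 3. Raise an alarm if $Z_I>C_0\rho_I$ for one of these blocks.

Here $C_0$ is an absolute constant fixed in Appendix B.

### 3.2 Theoretical analysis

**Model specifications** For a delay $d\in\{1,\dots,T\}$, put
$$\mu=\frac{nd}{\gamma},\qquad\Lambda=\log\frac T{\alpha d},\qquad L=\log\Big(e+\frac k\Lambda\Big),\qquad\kappa=1-e^{-\varepsilon},$$
and define
$$\delta^*(d)=\sqrt{\frac\Lambda\mu}+\sqrt{\frac k{\mu L^3}}+\frac k{\mu L},\qquad \delta^\dagger(d)=\sqrt{\frac k{\mu\log k}}+\frac k\mu .$$
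In Theorems 1–3, $c$, $C$ and $k_0$ are positive absolute constants. Change times always satisfy $\nu\le T-d+1$. A *history* is a sequence of versions for the times before $\nu$.

**Assumption 1.** $n\ge6\log(4T/\alpha)$.

This holds for large $n$ in the regime $T\asymp n^\rho$ of [1]. The lower bounds do not need it.

**Main results** We start with the guarantee for our monitor.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\tau$ be the alarm time of Algorithm 1.*

*i) If $\Delta(P_t,Q_t)=0$ for all $t$, then $\mathbb P(\tau\le T)\le\alpha$.*

*ii) Let $d$ and $\nu$ be arbitrary. If some event $\mathcal E$ satisfies $P_t(\mathcal E)-\gamma Q_t(\mathcal E)\ge C\delta^*(d)$ for all $\nu\le t<\nu+d$, then $\mathbb P(\tau\ge\nu+d)\le0.01$.*

The monitor is not told $\mathcal E$, $\nu$, $d$ or the size of the violation. The next theorem shows that it is optimal when $\varepsilon$ is bounded away from zero.

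**Theorem 2.** *Let $\tau$ be any valid monitor and let $d\le T$.*

*i) There are a time $\nu$, a private history and a version $(P,Q)$ deployed from $\nu$ onwards such that*
$$\Delta(P,Q)\ge c\kappa^2\min\{1,\delta^*(d)\}\qquad\text{and}\qquad\mathbb P(\tau\ge\nu+d)\ge2/5 .$$

*ii) If $k\ge k_0$, the same conclusion holds for every prescribed $\nu$ and private history, with $\delta^\dagger(d)/\log k$ in place of $\delta^*(d)$. Here the monitor need only be valid on sequences consisting of that history followed by a single private version.*

For $k\ge\Lambda^2$ we have $L\asymp\log k$ and $\Lambda=O(k/\log^3k)$, so that
$$\delta^*(d)\asymp\delta^\dagger(d)/\log k. \tag{2}$$
For large $k$ in this range, exact knowledge of the history and of the modification time is therefore worth at most a constant factor.

**Detection delay** For delays up to $\sqrt T$ we have $\Lambda\asymp\log(T/\alpha)$. In this range, with $\varepsilon$ bounded away from zero, the optimal number of screenings for a sufficiently small violation $\delta$ has order
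$$\left\lceil\frac{e^\varepsilon}{n}\left(\frac{\Lambda}{\delta^2}+\frac{k}{\delta L}+\frac{k}{\delta^2L^3}\right)\right\rceil. \tag{3}$$
The two terms involving $k$ cross at $\delta=L^{-2}$. A union bound over all events gives $(\Lambda+k)/\delta^2$ in place of the inner sum.

**Naming the event** The alarm of Algorithm 1 comes without a counterexample. We now determine the cost of one.

**Theorem 3.**

*i) There is a procedure that, given $d$ screenings of any version with $\Delta(P,Q)\ge C\delta^\dagger(d)$, returns a violating event with probability at least $0.9$. The event consists of a single output.*

*ii) Let $k\ge k_0$ and fix any $\nu$ and history. For every rule that returns an event at time $\nu+d-1$, there is a version deployed from $\nu$ onwards with $\Delta(P,Q)\ge c\kappa^2\min\{1,\delta^\dagger(d)\}$ for which the returned event is violating with probability at most $1/4$.*

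By (2), for large $k\ge\Lambda^2$ an alarm is more sensitive than any counterexample by a factor of order $\log k$, as long as $\delta^\dagger(d)\le1$. Part ii) applies to fixed panels as well as to events learned from the data.

## 4 Applications

**One-time audits** Take $T=d=1$ and $\alpha=0.05$, and let $\varepsilon$ be bounded away from zero. For sufficiently small $\delta$, the number of runs needed to distinguish a private version from one with $\Delta\ge\delta$ is
$$\Theta\left(e^\varepsilon\Big(\frac k{\delta\log k}+\frac k{\delta^2\log^3k}\Big)\right).$$
Estimating $\Delta$ to accuracy $\delta$ takes order $e^\varepsilon k/(\delta^2\log k)$ runs in the parameter range of [6]. Testing saves a factor of order $\min\{1/\delta,\log^2k\}$.

**Benign changes** Suppose that the initial private version were known and that alarms after benign modifications were acceptable. A violation of size $\delta$ moves $P$ or $Q$ by at least $\delta/(1+\gamma)$ in total variation. For fixed $\varepsilon$, the identity test of [22] detects this at level $e^{-\Lambda}$ from $O((\sqrt{k\Lambda}+\Lambda)/\delta^2)$ runs. By (3), having to ignore benign changes nearly squares the dependence on $k$.

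**Continuous outputs** Now let outputs lie in $[0,1]$. Call a version *$(\delta,V)$-faulty* if $\Delta(P,Q)\ge\delta$ and both laws have densities whose total variation, as functions, is at most $V$.

**Corollary 1.** *Fix $\varepsilon>0$ and $V\ge V_0(\varepsilon)$, with $V_0(\varepsilon)$ sufficiently large. There are $c,C,\delta_0>0$, depending on $\varepsilon$ and $V$, such that the following holds for $\delta\le\delta_0$, $d\le T$ and*
$$N=\frac\Lambda{\delta^2}+\frac1{\delta^3\log^3\big(e+1/(\delta\Lambda)\big)} .$$

*i) If $nd\ge CN$ and Assumption 1 holds, then a valid monitor, which depends on $\delta$ and $V$, has $\mathbb P(\tau\ge\nu+d)\le0.01$ whenever a $(\delta,V)$-faulty version is deployed from $\nu$ onwards.*

*ii) If $nd\le cN$, then every valid monitor has $\mathbb P(\tau\ge\nu+d)\ge2/5$ for some $\nu$, private history and $(\delta,V)$-faulty version.*

## 5 Related work

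The monitoring model is due to [1], who give a delay bound for a prescribed event and no lower bound. For unknown events, the closest works are static. Gilbert and McMillan [5] give a tester with cost linear in $k$, and Liu and Oh [6] find the minimax rate for estimating $\Delta$. Sequential auditors [7, 8] adapt the number of runs when auditing a fixed algorithm.

**Sequential monitoring** The first term of $\delta^*$ is the classical cost of an unknown change time [9, 10]; see [11] for recent nonparametric results. Calibrating each window length separately follows multiscale testing [12].

**Polynomial methods** Polynomial approximation and moment matching were developed for non-smooth functionals in [13, 14] and for discrete distributions in [15–17]. Our pilot step follows [6, 17]. The growth of Chebyshev polynomials outside their interval is exploited for support estimation in [16], and moment matching is applied to tolerant testing in [18].

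Juditsky and Nemirovski [19] and Blanchard, Carpentier and Gutzeit [20] show in Gaussian models that testing positivity is as hard as estimation, up to logarithmic factors. Our lower bound adapts their strategy. The factor $\log^{-3/2}k$ already appears in the lower bound of [20], whose upper bound has no logarithmic gain. Our additions are a test that attains this factor for DP, the second regime $k/(\mu L)$, the dependence on the horizon, and the separation from naming an event.

## 6 Conclusion

For a fixed pair of databases and finite outputs, we determined up to constants how fast a monitor can find a violation on an unknown event. When benign modifications must be tolerated, a nearly linear dependence on the number of outputs is unavoidable. The remaining logarithmic gains are attainable, but part of them requires giving up the counterexample.

Our constants are large, so Algorithm 1 establishes the optimal rate and is not meant as a practical replacement for [1]. We leave open the sharp dependence on $\varepsilon$ as $\varepsilon\to0$, and screenings smaller than Assumption 1 allows.

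# Appendix

We write $y\lesssim y'$ if $y\le Cy'$ for an absolute constant $C$.

## A Preliminary results

**Poisson tails** For $X\sim\mathrm{Poi}(u)$, the Chernoff exponent at $y$ is $y\log(y/u)-y+u$. It is at least $(\sqrt y-\sqrt u)^2$, because $\log(y/u)\ge2(1-\sqrt{u/y})$. Hence
$$\mathbb P\big(|\sqrt X-\sqrt u|>t\big)\le2e^{-t^2}. \tag{4}$$

**Moments** In the setting of Section 2.3, put $w=u-v$, $s=u+v$ and $\Gamma(z)=(1+z)^X(1-z)^Y$. The Poisson generating function gives
$$\mathbb E\,\Gamma(z)=e^{zw},\qquad\mathbb E\,\Gamma(z)\Gamma(z')=e^{(z+z')w+zz's}. \tag{5}$$
We have $\widehat F=F(\partial_z)\Gamma(z)|_{z=0}$ and $F(\partial_z)(z^je^{zw})|_{z=0}=F^{(j)}(w)$. Expanding $e^{zz's}$ therefore yields
$$\mathbb E\widehat F=F(w),\qquad\mathbb E\widehat F^2=\sum_{j\ge0}\frac{s^j}{j!}F^{(j)}(w)^2. \tag{6}$$

**Sub-Gaussian sums** If $h_1,\dots,h_k$ are independent and $\mathbb E\exp(h_i^2/b_i^2)\le2$, then for $a\ge1$,
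$$\mathbb P\Big(\sum_i(h_i-\mathbb Eh_i)>C\big(a\textstyle\sum_ib_i^2\big)^{1/2}\Big)\le e^{-a}, \tag{7}$$
where $C$ is absolute [21, Theorem 2.6.2 and Lemma 2.6.8].

## B Proof of Theorem 1

**Overflows** The Chernoff bound gives $\mathbb P(\mathrm{Poi}(n/2)>n)\le e^{-n/6}$. By Assumption 1, the probability of any overflow is at most $2Te^{-n/6}\le\alpha/2$. An overflow can only bring the alarm forward. It thus suffices to analyze the monitor with an unlimited supply of runs, and to bound its false alarm rate by $\alpha/2$.

**A single output** Fix a block and an output, and drop the index $i$. Put $w=u-v$, $s=u+v$, $\sigma^2=\ell(u+\ell)$ and
$$g=\mathbb 1\{\text{flagged}\}(X-Y),\qquad h=\mathbb 1\{\text{undecided}\}[\widehat F]_{BM}.$$
Let $G$ be the event that $|\sqrt{X'}-\sqrt u|\le\sqrt\ell$ and $|\sqrt{Y'}-\sqrt v|\le\sqrt\ell$. By (4), $\mathbb P(G^c)\le4e^{-\ell}$. On $G$, an output with $w>0$ is not cleared, and one with $w\le0$ is not flagged.

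Let $G'=G\cap\{\text{undecided}\}$. On $G'$ we have $|\sqrt u-\sqrt v|\le4\sqrt\ell$ and $\sqrt u+\sqrt v\le2\sqrt{X'}+4\sqrt\ell=M/(4\sqrt\ell)$. Consequently,
$$|w|\le M\quad\text{and}\quad s\le M^2/(16\ell)\qquad\text{on }G'. \tag{8}$$

**Lemma 1.** *For all $u,v\ge0$:*

*a) If $w\le0$, then $\mathbb Eh\lesssim\sigma/K^2$.*

*b) $\mathbb E(g+h)\ge w_+/2-C\sigma/K^2$.*

*c) $\mathrm{Var}(g+h)\lesssim B^2\sigma^2$ and $\mathbb E\exp\big(h^2/(2048B^2\sigma^2)\big)\le2$.*

*Proof.* Note that $M^2\le512\,\ell(X'+\ell)$, so $\mathbb EM^2\le512\sigma^2$.

Condition on a pilot outcome in $G'$. The Chebyshev recurrence gives $|\mathcal T_K(\zeta)|\le7^K$ for complex $|\zeta|\le3$. By (8) and Cauchy's estimate on the circle of radius $M$ around $w$,
$$|F^{(j)}(w)|\le j!\,M^{1-j}\,\frac{49^K}{2K^2}.$$
Using (6), (8) and $j!\le(2K)^j$ for $j\le2K$, the conditional second moment of $\widehat F$ is at most
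$$\frac{BM^2}{4K^4}\sum_{j\le2K}\Big(\frac{2K}{16\ell}\Big)^j\le\frac{BM^2}{K^4}.$$
Since $|y-[y]_r|\le y^2/r$, clipping changes the conditional mean by at most $M/K^4$.

On $G^c$ we use $|h|\le BM$, the Cauchy–Schwarz inequality and $Be^{-\ell/2}\le e^{-2K}\le K^{-2}$. Altogether,
$$\big|\mathbb Eh-\mathbb E[\mathbb 1_{G'}F(w)]\big|\lesssim\sigma/K^2. \tag{9}$$
Part a) follows from (1), (8) and (9).

For b), let $\phi=\mathbb P(\text{flagged})$, so that $\mathbb Eg=\phi w$. If $w>0$, then $\phi+\mathbb P(G')\ge\mathbb P(G)\ge1/2$, and the claim follows from (1) and (9).

Put $r=|\sqrt u-\sqrt v|$. We always have $|w|\le r(2\sqrt u+r)$ and $s\le3u+2r^2$. If $w\le0$, flagging requires one pilot square root to deviate by more than $r/2+\sqrt\ell$. Hence
$$\phi\le4e^{-\ell-r^2/4}\qquad\text{if }w\le0. \tag{10}$$
In this case $\phi|w|\lesssim e^{-\ell}(\sqrt u+1)\lesssim\sigma/K^2$. Together with $F\ge0$ and (9), this proves b).

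For c), we have $\mathrm{Var}\,g=\phi s+\phi(1-\phi)w^2$. The first term is $\lesssim u+1$, by $s\le2u$ if $w>0$ and by (10) otherwise. If $r\le4\sqrt\ell$, then $w^2\lesssim\sigma^2$. If $r>4\sqrt\ell$, then (4) gives $\min\{\phi,1-\phi\}\le4e^{-r^2/16}$, so the second term is $\lesssim u+1$. Since $\mathbb Eh^2\le B^2\mathbb EM^2$, the variance bound follows. Finally,
$$\mathbb E\exp\frac{h^2}{2048B^2\sigma^2}\le\mathbb E\exp\frac{X'+\ell}{4(u+\ell)}\le e^{1/2},$$
because $\mathbb Ee^{\theta X'}\le e^{2\theta u}$ for $0\le\theta\le1$. ∎

**Summing over outputs** Let $S^2=\sum_i\sigma_i^2=\ell(U+k\ell)$, so that $\sum_i\sigma_i\le\sqrt kS$. We claim that
$$S\big(\sqrt k/K^2+B\sqrt a\big)\lesssim\rho_I. \tag{11}$$
If $K^2B\le\sqrt{k/a}$, the left side is at most $2S\sqrt k/K^2\lesssim\sqrt{kU/K^3}+k/K$. Otherwise $K=1$ and $k\lesssim a$, and the left side is $\lesssim\sqrt{aU}+a$. In both cases, the definition of $K$ also gives $\log(e+k/a)\lesssim K$.

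**Proof of i)** Here $u_i\le v_i$ for all $i$. By Lemma 1, (7) and (11), $\sum_ih_i\lesssim\rho_I$ with probability at least $1-e^{-a}$.

Conditioning on the pilots gives, for $0\le\theta\le1$,
$$\mathbb E\exp\Big(\theta\sum_ig_i\Big)\le\exp\big(U(e^\theta+e^{-\theta}-2)\big)\le e^{2U\theta^2}.$$
With $\theta=\min\{1,\sqrt{a/U}\}$, Markov's inequality shows that $\sum_ig_i\le3\sqrt{aU}+a$ with probability at least $1-e^{-a}$.

We may therefore fix an absolute $C_0$ such that $\mathbb P(Z_I>C_0\rho_I)\le2e^{-a}$. Summing over all dyadic blocks gives at most
$$\sum_b\frac Tb\cdot\frac{\alpha b^2}{4T^2}\le\frac\alpha2 .$$

**Proof of ii)** The $d$ times starting at $\nu$ contain a dyadic block $I$ with $b>d/4$. For this block, $U\ge\mu/16$ and $\Lambda\le a\le5\Lambda$, and hence $L\lesssim K$. The hypothesis forces $\delta^*(d)\le1$, so $\Lambda\le\mu$. It follows that $\rho_I\lesssim U\delta^*(d)$.

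Moreover, $W=\sum_i(u_i-v_i)_+\ge CU\delta^*(d)$. By Lemma 1 and (11), there is an absolute $C'$ with
$$\mathbb EZ_I\ge W/2-C'\rho_I,\qquad\mathrm{Var}\,Z_I\le C'\rho_I^2 .$$
For large $C$, Chebyshev's inequality gives $\mathbb P(Z_I\le C_0\rho_I)\le0.01$. ∎

## C Proof of Theorem 2

**Reduction to one block** Put $m=nd$, and let $\Pi_0$ be a finitely supported prior on private versions. Divide time into $\lfloor T/d\rfloor$ blocks of length $d$, and deploy an independent draw from $\Pi_0$ in each. Keep the last version for any remaining times. By validity, some block $\{\nu,\dots,\nu+d-1\}$ contains $\tau$ with probability at most $\alpha/\lfloor T/d\rfloor\le2e^{-\Lambda}$.

Define a randomized test $\psi$ on $m$ runs from each law of a version. It simulates the earlier blocks, feeds the given runs to the monitor, and rejects if $\nu\le\tau<\nu+d$. Its average rejection probability under $\Pi_0$ is at most $2e^{-\Lambda}$.

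It suffices to find a version with the required violation on which $\psi$ rejects with probability at most $1/2$. Some fixed private history then has $\mathbb P(\nu\le\tau<\nu+d)\le1/2$, while $\mathbb P(\tau<\nu)\le\alpha\le0.1$.

We use the following consequence of the Cauchy–Schwarz inequality and $\Lambda\ge\log10$. If a test rejects with probability at most $2e^{-\Lambda}$ under a law $\mathbb M_0$, and $1+\chi^2(\mathbb M_1\|\mathbb M_0)\le e^{\Lambda/50}$, then its rejection probability under $\mathbb M_1$ is at most
$$\sqrt{2e^{-0.98\Lambda}}\le0.46. \tag{12}$$

**The first term** Use two outputs, and let $\Pi_0$ be concentrated on $P(1)=1/2$, $Q(1)=1/(2\gamma)$. This version is private because $\gamma+1/\gamma\ge2$.

For any $0<\delta\le\min\{1,\sqrt{\Lambda/\mu}\}/15$, lower $Q(1)$ by $\delta/\gamma$. This creates a violation of size $\delta$. For $m$ runs,
$$1+\chi^2\le(1+4\delta^2/\gamma)^m\le e^{4\mu\delta^2}\le e^{\Lambda/50}.$$
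So (12) applies, which gives the first term of $\delta^*$. For $k<k_0$ we have $\min\{1,\delta^*(d)\}\lesssim\min\{1,\sqrt{\Lambda/\mu}\}$, so we may assume $k\ge k_0$ from now on.

**Matching moments** The next lemma hides a constant mass at a negative point. Its bound on the absolute mean will keep the total weight of the outputs under control.

**Lemma 2.** *Let $K\ge1$ be an integer, $\eta>0$ and $R=K^2\eta$. There are finitely supported laws $\pi_0$ on $[0,R]$ and $\pi_1$ on $\{-\eta\}\cup[0,R]$, with equal moments up to order $K$, such that*
$$\pi_1(\{-\eta\})=\frac1{30},\qquad\pi_0(\{R\})\ge\frac1{30K^2},\qquad\int|z|\,d\pi_1\le\eta .$$

*Proof.* Define nodes $0=y_0<\dots<y_{2K}=R$ by $1-2y_j/R=\cos(j\pi/(2K))$, and let $l_j$ be their Lagrange basis polynomials. The sign of $l_j(-\eta)$ is $(-1)^j=\mathcal T_{2K}(1-2y_j/R)$. Therefore
$$\sum_j|l_j(-\eta)|=\mathcal T_{2K}(1+2/K^2)\le\mathcal T_{2K}(\cosh(2/K))=\cosh4<28 .$$
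Consider the polynomial
$$J(z)=\frac{\eta\,\big(1-\mathcal T_K(1-2z/R)\big)}{2z}$$
of degree $K-1$. At $z=R\sin^2\theta$ it equals $\sin^2(K\theta)/(K\sin\theta)^2$. Thus $0\le J\le1$ and $zJ(z)\le\eta$ on $[0,R]$. Also $J(-\eta)=(\mathcal T_K(1+2/K^2)-1)/2\ge1$.

Set $c_j=l_j(-\eta)J(y_j)/J(-\eta)$. Interpolating $fJ$ shows that $f(-\eta)=\sum_jc_jf(y_j)$ whenever $\deg f\le K$. Furthermore, $\sum_j|c_j|\le28$ and $\sum_j|c_j|y_j\le28\eta$.

Write $\langle y\rangle$ for a unit mass at $y$, and $c_j^\pm$ for the positive and negative parts of $c_j$. The measures
$$\frac1{30}\Big(\sum_jc_j^+\langle y_j\rangle+K^{-2}\langle R\rangle\Big),\qquad\frac1{30}\Big(\langle-\eta\rangle+\sum_jc_j^-\langle y_j\rangle+K^{-2}\langle R\rangle\Big)$$
have equal moments of orders $0,\dots,K$ and mass less than one. Placing the remaining mass at $0$ gives $\pi_0$ and $\pi_1$. ∎

**A family of versions** Put $k'=k-1$ and $\lambda=\kappa\mu/k'$. For $z\in[-\lambda,\infty)^{k'}$, define weights
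$$p_i=\gamma\lambda+z_i,\quad q_i=\lambda+z_i\quad(i\le k'),\qquad p_k=12m-k'\gamma\lambda,\quad q_k=12m-k'\lambda .$$
Both vectors have the sum $\Sigma=12m+\sum_iz_i\ge11m$. Let $P_z=p/\Sigma$ and $Q_z=q/\Sigma$.

Since $k'\gamma\lambda=\kappa m$, we have $p_k\le q_k\le\gamma p_k$. For $i\le k'$, we have $q_i\le p_i$ and $p_i-\gamma q_i=-(\gamma-1)z_i$. Hence
$$\Delta(Q_z,P_z)=0,\qquad\Delta(P_z,Q_z)=\frac{\gamma-1}\Sigma\sum_i(-z_i)_+ .$$
In particular, the version is private if $z\ge0$.

Given $0<\eta\le\lambda$, call $z$ *typical* if at least $k'/60$ of its coordinates equal $-\eta$ and $\sum_i|z_i|\le100k'\eta$. A typical $z$ has $\Sigma\le112m$, and therefore
$$\Delta(P_z,Q_z)\ge\frac{\kappa k'\eta}{6720\,\mu}. \tag{13}$$

In the *Poisson experiment*, we observe independent Poisson counts with means $p_i$ and $q_i$, $i\le k$. By (4) and $\Sigma\ge11m$, both totals are at least $m$ with probability at least $0.98$. In that case, subsampling in random order yields $m$ independent runs from each of $P_z$ and $Q_z$. The law of the counts of output $k$ does not depend on $z$.

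**The remaining terms** Let $K=\lceil L\rceil$, and take any
$$0<\eta\le\min\Big\{\lambda,\ c_1\max\big\{1/K,\sqrt{\lambda/K^3}\big\}\Big\}, \tag{14}$$
where $c_1\le1$ is a small absolute constant. For $j=0,1$, let $\Pi_j$ draw the $z_i$ independently from the law $\pi_j$ of Lemma 2.

For a scalar $z$, let $f_z$ be the mass function of $\mathrm{Poi}(\gamma\lambda+z)\otimes\mathrm{Poi}(\lambda+z)$. Summation over the two counts gives
$$\sum\frac{f_zf_{z'}}{f_R}=e^{\zeta(z-R)(z'-R)},\qquad\zeta=\frac1{\gamma\lambda+R}+\frac1{\lambda+R}.$$
By (14), $\zeta R^2\le2\min\{R,R^2/\lambda\}\le2c_1K$. The null mixture is at least $f_R/(30K^2)$, and $|z-R|\le2R$ on both supports. Using the matched moments and $j!\ge(j/e)^j$, the $\chi^2$-divergence for one output is thus at most
$$30K^2\sum_{j>K}\frac{\zeta^j}{j!}\Big(\int(z-R)^j\,d(\pi_1-\pi_0)\Big)^2\le120K^2\sum_{j>K}(8ec_1)^j\le\frac{e^{-K}}{50},$$
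if $c_1$ is small enough. The outputs are independent under both priors, and $ke^{-K}\le\Lambda$. So the whole Poisson experiment satisfies $1+\chi^2\le e^{\Lambda/50}$.

Apply $\psi$ to the subsampled runs, and accept if a total is below $m$. This test has average rejection probability at most $2e^{-\Lambda}$ under $\Pi_0$. By (12), the average rejection probability of $\psi$ under $\Pi_1$ is at most $0.46+0.02$.

For large $k_0$, a draw from $\Pi_1$ is typical with probability at least $0.98$, by the inequalities of Chebyshev and Markov. Hence $\psi$ rejects with probability at most $0.48/0.98<1/2$ for some typical $z$. With the largest $\eta$ allowed by (14), inequality (13) gives
$$\Delta(P_z,Q_z)\ge c\kappa^2\min\Big\{1,\ \frac k{\mu L}+\sqrt{\frac k{\mu L^3}}\Big\}.$$
Taking the better of the two constructions proves i).

**Proof of ii)** Define $\psi$ using the prescribed $\nu$ and history. It rejects each private version with probability at most $\alpha\le0.1$. The argument for the remaining terms now applies with $\log10$ in place of $\Lambda$, and then $L\asymp\log k$. ∎

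## D Proof of Theorem 3

In this section, $\ell=\log(400k)$.

**Proof of i)** Treat the $nd$ runs on each database as one screening, and form the counts of Section 3.1. Then $\sum_iu_i=\mu/4$ and $W=\sum_i(w_i)_+=\Delta(P,Q)\mu/4$, where $w_i=u_i-v_i$. The hypothesis forces $nd\ge Ck$, so an overflow has probability at most $0.01$.

Sort the outputs and define $M_i$ using the present $\ell$. If some output is flagged, return it. Otherwise, return an undecided output drawn with probability proportional to
$$\omega_i=\theta_i^{-1}(1+\theta_i)^{X_i}(1-\theta_i)^{Y_i},\qquad\theta_i=\ell/M_i\le1/16 .$$
If all outputs are cleared, return any output.

With probability at least $0.99$, the event $G$ of Appendix B holds for all outputs. Condition on such pilots. A flagged output is then violating, so suppose that none is flagged. Then every violating output is undecided. Moreover, (8) holds for all undecided outputs, and $\sum_iM_i^2\lesssim\ell(\mu+k\ell)$. Put $\rho=\sqrt{k\mu/\ell}+k$, so that $W\ge C\rho/4$.

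By (5), $\mathbb E\omega_i=\theta_i^{-1}e^{\theta_iw_i}$. The non-violating outputs therefore have expected total weight at most $\sum_iM_i/\ell\lesssim\rho$.

For a violating output, $\mathbb E\omega_i\ge w_i$, so $\omega_i\ge w_i\xi_i$ with $\xi_i=\omega_i/\mathbb E\omega_i$. By (5) and (8), $\mathbb E\xi_i^2=e^{\theta_i^2(u_i+v_i)}\le e^{\ell/16}$. Thus $\sum_{w_i>0}w_i\xi_i$ has mean $W$ and variance at most
$$e^{\ell/16}\sum_iM_i^2\lesssim k^{1/16}\ell^2(\mu/\ell+k)\lesssim\rho^2 .$$
For large $C$, the inequalities of Chebyshev and Markov show that, with probability at least $0.98$, the violating outputs have total weight at least $W/2$ and the others at most $W/200$. The draw is then violating with probability at least $0.99$. All failure probabilities sum to less than $0.1$.

**Proof of ii)** The history can be simulated, so we may regard the rule as a randomized function of $m=nd$ runs from each law. Use the family $(P_z,Q_z)$ of Appendix C with
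$$\eta=\min\Big\{\lambda,\ \tfrac1{20}\max\big\{1,\sqrt{\lambda/\ell}\big\}\Big\}.$$
Let the $z_i$ be independent, equal to $-\eta$ with probability $1/20$ and to $\eta$ otherwise. Passing to the Poisson experiment lowers the success probability by at most $0.02$.

Consider a count $N$ of an output $i\le k'$. Its mean is $\theta+z_i$ with $\theta\in\{\lambda,\gamma\lambda\}$. Its likelihood ratio for $z_i=-\eta$ against $z_i=\eta$ is
$$e^{2\eta}\Big(\frac{\theta-\eta}{\theta+\eta}\Big)^N\le\exp\big(2\eta(1-N/\theta)\big).$$
By (4), with probability at least $0.99$, all these counts satisfy $N\ge\theta-\eta-2\sqrt{\theta\ell}$. For such data, the exponent is at most
$$\min\big\{2\eta,\ 2\eta^2/\lambda+4\eta\sqrt{\ell/\lambda}\big\}\le1/4 .$$
The posterior odds of $z_i=-\eta$ are then at most $e^{1/2}/19$ for every $i$. So the posterior probability is below $1/10$.

An event can be violating only if more than half of its elements $i\le k'$ have $z_i=-\eta$. By Markov's inequality, this has posterior probability at most $1/5$, whichever event is returned. The average success probability of the rule is thus at most $0.2+0.01+0.02=0.23$.

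For large $k_0$, the vector $z$ is typical with probability at least $0.98$. Some typical $z$ therefore has success probability below $1/4$, and (13) gives $\Delta(P_z,Q_z)\ge c\kappa^2\min\{1,\delta^\dagger(d)\}$. ∎

## E Proof of Corollary 1

**Proof of i)** Divide $[0,1]$ into $k=\lceil2(1+\gamma)V/\delta\rceil$ equal bins, and apply Algorithm 1 to the bin indices. Binning preserves privacy.

For a faulty version, the density of $P-\gamma Q$ has variation at most $(1+\gamma)V$. Its $L^1$ distance from its binwise average is therefore at most $(1+\gamma)V/k\le\delta/2$. So the binned violation is at least $\delta/2$. For large $C$, the condition $nd\ge CN$ makes each term of $\delta^*(d)$ a sufficiently small multiple of $\delta$, and Theorem 1 applies.

**Proof of ii)** Replacing discrete outputs by uniform draws from disjoint intervals preserves privacy and $\Delta$. We may therefore use the constructions of Appendix C.

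If the first term of $N$ is the larger one, use the two-output construction on the two halves of $[0,1]$. Its densities have variation at most $2$.

Otherwise, take $k'=\lceil1/\delta\rceil$ and $\eta=6720\,\delta\mu/(\kappa k')$. For small $c$ and $\delta_0$, we have $k\ge k_0$ and (14) holds. Appendix C then provides a typical $z$ on which the monitor fails, and its violation is at least $\delta$ by (13).

Map the outputs $i\le k'$ to equal subintervals of $[0,1/2]$, and output $k$ to $(1/2,1]$. Both densities then have variation at most
$$2+\frac{4k'}\Sigma\sum_i|z_i|\lesssim\frac1\kappa,$$
which determines $V_0(\varepsilon)$. ∎
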